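\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}

\newcommand{\E}[1]{\mathbb{E}\left[ #1 \right]}
\newcommand{\m}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newcommand{\F}{\mathcal{F}}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}

\title{A note on the asymptotics of the META estimator for multivariate exponential smoothing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multivariate exponential smoothing can be estimated by fitting scalar MA(1) models to aggregates of the data. Poloni and Sbrana introduced this method and showed that it is consistent under finite second moments and asymptotically normal under finite fourth moments. We give a short proof of their theorem, based on an exact identity. The two autocovariances fitted to an aggregate are the intercept and half the slope of a tangent to a polynomial whose coefficients are given, up to end effects, by the sample autocovariances. This polynomial converges to a straight line, so the error in the point of tangency has no first-order effect. The proof needs no Hessian, no expansion of the score and no weak dependence estimates. It also yields the asymptotic covariance matrix, and it lets the scalar fits range over the whole interval $[-1,1]$.
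\end{abstract}

\section{Introduction}
Exponential smoothing is a standard forecasting tool, but the likelihood of its multivariate version is expensive to maximize. The \emph{META} (Moment Estimation Through Aggregation) estimator of \citet{PS14} replaces this maximization with several univariate ones. Their main theorem (Theorem~11 in the arXiv version) says that the estimator is consistent and asymptotically normal. This note gives a simpler proof under the same hypotheses.

The model, in state-space form \citep[Chapter~8]{Har89}, is
\[
 y_t=\mu_t+\epsilon_t,\qquad \mu_t=\mu_{t-1}+\eta_t,
\]
with all vectors in $\mathbb{R}^N$. Throughout, the pairs $Y_t=(\epsilon_t,\eta_t)$, $t\in\mathbb{Z}$, are i.i.d.\ with mean zero and
\begin{equation}\label{noise}
 \operatorname{cov}\m{\epsilon_t\\ \eta_t}=\m{\Sigma_\epsilon&0\\0&\Sigma_\eta},\qquad \Sigma_\epsilon>0,\quad\Sigma_\eta>0.
\end{equation}
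We do not assume that $\epsilon_t$ and $\eta_t$ are independent of each other. The parameters of interest are those of the \emph{reduced form}, that is, of the Wold representation
\begin{equation}\label{reduced}
 z_t:=y_t-y_{t-1}=\eta_t+\epsilon_t-\epsilon_{t-1}=u_t-\Theta u_{t-1}.
\end{equation}
Here $u_t$ is an uncorrelated sequence with covariance $\Sigma_u>0$, and the eigenvalues of $\Theta$ lie in the open unit disc.

META fits an MA(1) coefficient $\psi$ and an innovation variance $\sigma$ to each of several aggregates $x_t=w^\top z_t$. It converts them into autocovariances, assembles these into matrices, and solves for the reduced form:
\[
 x_t\ \xrightarrow{\ \text{fit}\ }\ (\hat\psi,\hat\sigma)\ \xrightarrow{\ \text{convert}\ }\ (\hat\gamma_0,\hat\gamma_1)\ \xrightarrow{\ \text{assemble}\ }\ (\hat\Gamma_0,\hat\Gamma_1)\ \xrightarrow{\ \text{solve}\ }\ (\hat\Theta,\hat\Sigma_u).
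\]
Most of the original proof is spent on the joint limit law of the pairs $(\hat\psi,\hat\sigma)$. We bypass it and study $(\hat\gamma_0,\hat\gamma_1)$ directly. This takes two algebraic facts:
\begin{itemize}
 \item the last arrow is a smooth map (Section~\ref{sec:closed});
 \item $\hat\gamma_0$ and $\hat\gamma_1$ are, up to explicit end effects, weighted sums of sample autocovariances, in which $\hat\psi$ affects only the weights of terms that tend to zero (Section~\ref{sec:meta}).
\end{itemize}
In Section~\ref{sec:asympt} we deduce the theorem from the ergodic theorem and the classical central limit theorem for martingale differences.

\section{Literature review}
\citet{PS14} obtain consistency of the scalar fits from the general theory of \citet{LM10}. For normality they compute the limiting Hessian, expand the score, and write the scalar innovations and their derivatives as infinite moving averages of the $Y_t$. They then estimate the tails of these series in order to verify a weak dependence condition of \citet{PU06}. \citet{PS15} adapt the estimator and its analysis to the Hodrick--Prescott model. We know of no later proof of the theorem.

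The difficulty is that the innovations of an aggregate are uncorrelated but, in general, not martingale differences. Hence the classical normality results for scalar models \citep{Wal64,Han73,YB06} do not apply as stated. \citet{FZ98} allow such innovations, under mixing conditions and moments of order greater than four. \citet{Dun79} studies frequency-domain likelihood estimation for vector series, including signals observed with noise. We use none of these results.

The ideas closest to ours are older. Approximating the moving average likelihood by a series in the sample autocovariances goes back to \citet{Whi53}; see also \citet{Dur59}. \citet{Wal61} and \citet{Men77} improve the first sample autocorrelation by adding a linear combination of the later ones. \citet{God77,God80} represents the approximate likelihood estimator through sample autocorrelations and relates it to Walker's. Our Lemma~\ref{lem:tangent} is an exact finite-sample identity in this tradition. What we add is its tangent-line form and its use in place of the likelihood asymptotics. The passage from uniform convergence to consistency in Lemma~\ref{lem:cons} is standard, and the martingale in the final proof is a one-step case of the construction of \citet{Gor69}.

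\section{Closed-form results}\label{sec:closed}
By \eqref{reduced}, the autocovariances $\Gamma_k:=\E{z_tz_{t-k}^\top}$ vanish for $k\geq2$, and
\begin{equation}\label{Gamma}
 \Gamma_0=\Sigma_\eta+2\Sigma_\epsilon=\Sigma_u+\Theta\Sigma_u\Theta^\top,\qquad
 \Gamma_1=-\Sigma_\epsilon=-\Theta\Sigma_u.
\end{equation}
Both matrices are symmetric. The formulas inverting \eqref{Gamma} are due to \citet{PS14}, and we include a short proof. Recall that a real matrix $A$ with no eigenvalue in $(-\infty,0]$ has a unique square root $A^{1/2}$ with spectrum in the open right half-plane, and that this root is real \citep[Theorem~1.29]{Hig08}. It depends smoothly on $A$, by the Cauchy integral formula for matrix functions.

\begin{Proposition}\label{prop:closed}
With $B:=-\Gamma_0\Gamma_1^{-1}$, we have
\begin{equation}\label{solve}
 \Theta=\tfrac12\left(B-(B^2-4I)^{1/2}\right),\qquad \Sigma_u=-\Theta^{-1}\Gamma_1.
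\end{equation}
These formulas define a smooth map on a neighbourhood of $(\Gamma_0,\Gamma_1)$.
\end{Proposition}
\begin{proof}
The matrix $\Theta=\Sigma_\epsilon\Sigma_u^{-1}$ is similar to $\Sigma_u^{-1/2}\Sigma_\epsilon\Sigma_u^{-1/2}>0$, so its eigenvalues lie in $(0,1)$. Symmetry of $\Gamma_1$ gives $\Sigma_u\Theta^\top=\Theta\Sigma_u$, whence $\Gamma_0=(I+\Theta^2)\Sigma_u$ and $B=\Theta^{-1}+\Theta$. Thus $B^2-4I=(\Theta^{-1}-\Theta)^2$, where $\Theta^{-1}-\Theta$ has positive eigenvalues. This proves \eqref{solve}, and shows that the square root and the inverses are taken at points where they are smooth.
\end{proof}

For $w\neq0$, the aggregate $x_t=w^\top z_t$ has autocovariances $\gamma_k=w^\top\Gamma_kw$, and $0<-2\gamma_1<\gamma_0$ by \eqref{Gamma}. Since $a/(1+a^2)$ increases from $0$ to $1/2$ on $[0,1]$, there are unique $\psi\in(0,1)$ and $\sigma>0$ with
\begin{equation}\label{gamma}
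 \gamma:=\m{\gamma_0\\ \gamma_1}=\m{(1+\psi^2)\sigma\\ -\psi\sigma}.
\end{equation}
These are the MA(1) parameters of $x_t$. We add a superscript $(w)$ only when several aggregates are involved.

\section{Moment estimation through aggregation and tangent lines}\label{sec:meta}
Given $x_1,\dots,x_T$ and a trial coefficient $a$, define the residuals and their mean square by
\begin{equation}\label{resid}
 v_0(a)=0,\qquad v_t(a)=x_t+av_{t-1}(a)=\sum_{k=0}^{t-1}a^kx_{t-k},\qquad S(a)=\frac1T\sum_{t=1}^Tv_t(a)^2.
\end{equation}
The quasi-likelihood fit minimizes $\log\tau+S(a)/\tau$ over $a\in K$ and $\tau>0$. That is, $\hat\psi$ is a (measurable) minimizer of $S$ on $K$, and $\hat\sigma=S(\hat\psi)$. Here $K$ is any compact subset of $[-1,1]$ with $\psi$ in its interior. Poloni and Sbrana restrict the coefficient to a compact subset of $(-1,1)$ in their consistency proof; Remark~\ref{rem:range} shows that some restriction is necessary.

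Let $\mathcal{W}$ consist of the coordinate vectors $e_i$ and the sums $e_i+e_j$, $i<j$. The META estimator is computed in three steps.
\begin{enumerate}
 \item For each $w\in\mathcal{W}$, fit $(\hat\psi,\hat\sigma)$ and set $\hat\gamma_0=(1+\hat\psi^2)\hat\sigma$, $\hat\gamma_1=-\hat\psi\hat\sigma$, $\hat\gamma=(\hat\gamma_0,\hat\gamma_1)^\top$.
 \item For $k=0,1$, form the symmetric matrix with entries
 \[
  (\hat\Gamma_k)_{ii}=\hat\gamma_k^{(e_i)},\qquad
  (\hat\Gamma_k)_{ij}=\tfrac12\left(\hat\gamma_k^{(e_i+e_j)}-\hat\gamma_k^{(e_i)}-\hat\gamma_k^{(e_j)}\right)\quad(i\neq j).
 \]
 \item Obtain $(\hat\Theta,\hat\Sigma_u)$ by inserting $(\hat\Gamma_0,\hat\Gamma_1)$ in \eqref{solve}. If the formulas are undefined, return zero.
\end{enumerate}
Stack the vectors $\gamma^{(w)}$ into $\beta$ and the vectors $\hat\gamma^{(w)}$ into $\hat\beta$. Step~2 is linear. It maps $\beta$ to $(\Gamma_0,\Gamma_1)$, because $\gamma_k^{(w)}=w^\top\Gamma_kw$ and $\Gamma_k$ is symmetric. By Proposition~\ref{prop:closed}, therefore,
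\begin{equation}\label{Phi}
 \operatorname{vec}\m{\hat\Theta&\hat\Sigma_u}=\Phi(\hat\beta),\qquad \operatorname{vec}\m{\Theta&\Sigma_u}=\Phi(\beta),
\end{equation}
for a fixed map $\Phi$ that is smooth near $\beta$.

It remains to understand step~1. Consider the polynomial
\[
 G(a):=(1-a^2)S(a)=:g_0+2\sum_{k\geq1}g_ka^k.
\]
The next lemma says that its tangent at $\hat\psi$ is the line $a\mapsto\hat\gamma_0+2\hat\gamma_1a$.

\begin{Lemma}\label{lem:tangent}
If $\hat\psi$ is an interior point of $K$, then
\begin{equation}\label{tangent}
 \hat\gamma=\sum_{k\geq0}p_k(\hat\psi)\,g_k,\qquad\text{where}\quad
 p_0=\m{1\\0},\quad p_1=\m{0\\1},\quad p_k(a)=\m{2(1-k)a^k\\ ka^{k-1}}\quad(k\geq2).
\end{equation}
\end{Lemma}
\begin{proof}
Since $S'(\hat\psi)=0$ and $S(\hat\psi)=\hat\sigma$,
\[
 G'(\hat\psi)=-2\hat\psi\hat\sigma=2\hat\gamma_1,\qquad
 G(\hat\psi)-\hat\psi G'(\hat\psi)=(1+\hat\psi^2)\hat\sigma=\hat\gamma_0.
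\]
Expanding the left-hand sides in powers of $\hat\psi$ gives \eqref{tangent}.
\end{proof}

To find the $g_k$, square the recursion in \eqref{resid}: $v_t^2-a^2v_{t-1}^2=x_t^2+2ax_tv_{t-1}$. Summing over $t$ gives $TG(a)+a^2v_T^2=\sum_{t=1}^T(x_t^2+2ax_tv_{t-1})$. Comparing coefficients, we get for every $k\geq0$
\begin{equation}\label{coeff}
 g_k=\frac1T\sum_{t=k+1}^Tx_tx_{t-k}-\frac1{2T}\sum_{\substack{i+j=k-2\\0\leq i,j<T}}x_{T-i}x_{T-j},
\end{equation}
where empty sums are zero. So $g_k$ is the sample autocovariance at lag $k$, apart from an end effect.

\section{Asymptotic properties}\label{sec:asympt}
Every sequence of the form $f(Y_t,Y_{t-1},\dots)$ is stationary and ergodic. By the ergodic theorem,
\[
 c_k:=\frac1T\sum_{t=1}^Tx_tx_{t-k}\to\gamma_k\quad\text{almost surely, for each }k\geq0.
\]
(The $c_k$ involve pre-sample values and serve only in the proofs.) Formula \eqref{coeff} gives
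\begin{equation}\label{ends}
 \abs{g_k}\leq\tfrac32c_0,\qquad \E{\abs{g_k-c_k}}\leq\frac{2k\gamma_0}{T},\qquad g_k\to\gamma_k\ \text{ almost surely}.
\end{equation}
The first claim is the Cauchy--Schwarz inequality. For the other two, note that $T(c_k-g_k)$ is a sum of at most $2k$ products $x_sx_t$, with coefficients $1$ or $1/2$ and with $s,t$ both within $k$ of $0$ or both within $k$ of $T$. We have $\E{\abs{x_sx_t}}\leq\gamma_0$, and $x_T^2/T\to0$ almost surely because $c_0$ converges.

We start with the consistency of the scalar fits.

\begin{Lemma}\label{lem:cons}
Almost surely, $\hat\psi\to\psi$ and $\hat\sigma\to\sigma$. Hence $\hat\gamma\to\gamma$.
\end{Lemma}
\begin{proof}
Let $\psi<\rho<1$. By \eqref{ends} and dominated convergence for series, $\sum_k\rho^k\abs{g_k-\gamma_k}\to0$ almost surely. So $G(a)\to\gamma_0+2\gamma_1a$ uniformly on $[-\rho,\rho]$. By \eqref{gamma}, $S$ then converges uniformly on this interval to
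\[
 S_\infty(a)=\frac{\gamma_0+2\gamma_1a}{1-a^2}=\sigma+\sigma\frac{(a-\psi)^2}{1-a^2}.
\]
Suppose that $\abs{\hat\psi}\leq\rho$ for all large $T$. Since $S(\hat\psi)\leq S(\psi)$,
\[
 \sigma(\hat\psi-\psi)^2\leq S_\infty(\hat\psi)-S_\infty(\psi)\leq2\max_{[-\rho,\rho]}\abs{S-S_\infty}\to0,
\]
and so $\hat\sigma=S(\hat\psi)\to S_\infty(\psi)=\sigma$. If $K\subset(-1,1)$, as in \citet{PS14}, we choose $\rho$ with $K\subseteq[-\rho,\rho]$ and are done.

If $K$ contains $1$ or $-1$, choose $\rho$ so close to $1$ that $S_\infty(\pm\rho)>4\sigma$. Let $L$ be the $T\times T$ lower shift matrix, so that the vector of residuals is $v(a)=(I-aL)^{-1}x$. For $\rho\leq\abs{a}\leq1$ and $r=\rho\operatorname{sign}a$,
\[
 v(r)=v(a)-(a-r)(I-rL)^{-1}Lv(a),\qquad \norm*{(a-r)(I-rL)^{-1}L}\leq\frac{\abs{a-r}}{1-\rho}\leq1.
\]
Hence $S(a)\geq\frac14\min\{S(\rho),S(-\rho)\}$. For large $T$ this bound exceeds $S(\psi)$, which forces $\abs{\hat\psi}<\rho$.
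\end{proof}

For normality we use one property of the model. With $\F_t$ the $\sigma$-field generated by $Y_t,Y_{t-1},\dots$,
\begin{equation}\label{twostep}
 \E{x_tx_{t-k}\mid\F_{t-2}}=\gamma_k\qquad\text{for every }k\geq0.
\end{equation}
Indeed, $x_t$ has mean zero and is independent of $\F_{t-2}$, which settles $k=0$ and $k\geq2$. For $k=1$, write $x_tx_{t-1}=x_tw^\top(\eta_{t-1}+\epsilon_{t-1})-x_tw^\top\epsilon_{t-2}$. The first term is independent of $\F_{t-2}$ and the second has conditional mean zero. The conditional mean is thus a constant, necessarily $\gamma_1$.

We now replace $\hat\psi$ by $\psi$ and $g_k$ by $c_k$ in \eqref{tangent}. Second moments are enough for this.

\begin{Lemma}\label{lem:linear}
Let $\xi_t:=\sum_{k\geq0}p_k(\psi)\,x_tx_{t-k}$. Then
\[
 \hat\gamma=\frac1T\sum_{t=1}^T\xi_t+o_P(T^{-1/2}).
\]
\end{Lemma}
\begin{proof}
Fix $\rho\in(\psi,1)$ and set $M_k:=\max_{\abs{a}\leq\rho}(\norm{p_k(a)}+\norm{p_k'(a)})=O(k^2\rho^k)$. Since $\E{\abs{x_tx_{t-k}}}\leq\gamma_0$, the series for $\xi_t$ converges absolutely, almost surely and in $L^1$, and $\frac1T\sum_t\xi_t=\sum_kp_k(\psi)c_k$.

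For $k\geq2$, the factors of $x_tx_{t-k}$ are independent, so this product has second moment $\gamma_0^2$. By \eqref{twostep}, two such products are orthogonal when their indices $t$ differ by two or more. Therefore
\begin{equation}\label{small}
 \E{c_k^2}\leq3\gamma_0^2/T\qquad(k\geq2).
\end{equation}

By Lemma~\ref{lem:cons}, with probability tending to one $\hat\psi$ is interior to $K$ and $\abs{\hat\psi}\leq\rho$. On this event \eqref{tangent} holds. As $p_0$ and $p_1$ are constant, it gives
\[
 \norm[\Big]{\hat\gamma-\sum_{k\geq0}p_k(\psi)c_k}\leq\sum_{k\geq0}M_k\abs{g_k-c_k}+\abs{\hat\psi-\psi}\sum_{k\geq2}M_k\abs{c_k}.
\]
The first sum on the right has expectation $O(T^{-1})$ by \eqref{ends}. The second has expectation $O(T^{-1/2})$ by \eqref{small}, and it is multiplied by $\abs{\hat\psi-\psi}\to0$.
\end{proof}

The central limit theorem that we need is the following one, due to \citet{Bil61} and \citet{Ibr63}. The vector case follows from the scalar one by taking linear combinations.

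\begin{Theorem}\label{th:clt}
Let $m_t$ be a stationary ergodic sequence of square-integrable random vectors, adapted to a filtration $\F_t$, with $\E{m_t\mid\F_{t-1}}=0$. Then $T^{-1/2}\sum_{t=1}^Tm_t$ converges in distribution to $N(0,\E{m_0m_0^\top})$.
\end{Theorem}

We can now prove the theorem of Poloni and Sbrana. Let $\zeta_t$ be the vector obtained by stacking $\xi_t^{(w)}-\gamma^{(w)}$ for $w\in\mathcal{W}$, and let $J$ be the Jacobian of $\Phi$ at $\beta$. Normal laws are allowed to be singular.

\begin{Theorem}\label{th:main}
Let the pairs $(\epsilon_t,\eta_t)$ be i.i.d.\ with mean zero and covariance \eqref{noise}. Then the META estimator $(\hat\Theta,\hat\Sigma_u)$ converges almost surely to $(\Theta,\Sigma_u)$. If $\epsilon_t$ and $\eta_t$ also have finite fourth moments, then
\[
 \sqrt T\operatorname{vec}\m{\hat\Theta-\Theta&\ \hat\Sigma_u-\Sigma_u}\to N(0,JVJ^\top)
\]
in distribution, where
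\begin{equation}\label{V}
 V=\E{\zeta_0\zeta_0^\top+\zeta_0\zeta_1^\top+\zeta_1\zeta_0^\top}.
\end{equation}
\end{Theorem}
\begin{proof}
Lemma~\ref{lem:cons} gives $\hat\beta\to\beta$ almost surely, and consistency follows from \eqref{Phi}.

Assume finite fourth moments. Then $\E{(x_tx_{t-k})^2}\leq\E{x_0^4}$ for all $k$, so $\zeta_t$ is square-integrable. By \eqref{twostep}, $\E{\xi_t\mid\F_{t-2}}=p_0\gamma_0+p_1\gamma_1=\gamma$ for each aggregate, so that $\E{\zeta_t\mid\F_{t-2}}=0$. Set
\[
 h_t:=\E{\zeta_{t+1}\mid\F_t},\qquad m_t:=\zeta_t+h_t-h_{t-1}.
\]
Then $m_t$ is a fixed square-integrable function of $Y_t,Y_{t-1},\dots$, and $\E{m_t\mid\F_{t-1}}=h_{t-1}+0-h_{t-1}=0$. The sums $\sum_{t=1}^Tm_t$ and $\sum_{t=1}^T\zeta_t$ differ by $h_T-h_0$, which is bounded in $L^2$. Lemma~\ref{lem:linear} and Theorem~\ref{th:clt} therefore give
\[
 \sqrt T(\hat\beta-\beta)=\frac1{\sqrt T}\sum_{t=1}^Tm_t+o_P(1)\to N\left(0,\E{m_0m_0^\top}\right).
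\]
Moreover $\E{m_0m_0^\top}=\lim_T\frac1T\operatorname{cov}\bigl(\sum_{t=1}^T\zeta_t\bigr)=V$, since $\zeta_s$ and $\zeta_t$ are uncorrelated for $\abs{s-t}\geq2$. Finally, $\Phi(\hat\beta)-\Phi(\beta)=J(\hat\beta-\beta)+o_P(T^{-1/2})$ because $\Phi$ is differentiable at $\beta$, and \eqref{Phi} completes the proof.
\end{proof}

\begin{Remark}\label{rem:range}
The theorem also covers fits in which $(a,\tau)$ ranges over any subset of $[-1,1]\times(0,\infty)$ with $(\psi,\sigma)$ in its interior. By Lemma~\ref{lem:cons}, such a subset eventually contains a minimizer for $K=[-1,1]$. From then on, every restricted minimizer is also a minimizer for $K=[-1,1]$.

On the other hand, the theorem is false if $a$ ranges over all of $\mathbb{R}$. Take $N=1$, jointly Gaussian noises and $0<\delta<1$. The event
\[
 x_1\neq0,\qquad \delta\abs{x_2}>\abs{x_1}+\sum_{t\geq3}\delta^{t-1}\abs{x_t}
\]
has positive probability, because $\eta_2$ is unbounded, is independent of the other noises, and enters only $x_2$. On this event, for every $T\geq2$, the polynomial $\sum_{t=1}^Tx_tb^{t-1}$ has opposite signs at $b=\pm\delta$, so it has a root with $0<\abs{b}<\delta$. For $a=1/b$ we get $v_T=0$ and $v_{t-1}=b(v_t-x_t)$. Hence $\norm{v}\leq\delta(\norm{v}+\norm{x})$, and $\hat\sigma\leq\delta^2(1-\delta)^{-2}c_0$. Since $\hat\gamma_1^2\leq\hat\sigma\hat\gamma_0$ and $\gamma_1\neq0$, taking $\delta$ small shows that $\hat\gamma$ does not converge to $\gamma$ in probability. Then $(\hat\Theta,\hat\Sigma_u)$ is inconsistent too, because $\hat\gamma_0=(1+\hat\Theta^2)\hat\Sigma_u$ and $\hat\gamma_1=-\hat\Theta\hat\Sigma_u$ whenever \eqref{solve} is defined.
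\end{Remark}

\section{Conclusions}
The asymptotic theory of META is simplest in terms of the fitted autocovariances. In these coordinates the first-order condition is the identity \eqref{tangent}, and all that one needs to know about $\hat\psi$ is that it is consistent. The resulting summands have conditional mean zero two steps ahead, with respect to a filtration shared by all aggregates. Joint normality therefore takes no more work than normality for a single aggregate.

\citet{PS14} ask for the asymptotic covariance of the estimator, in order to compare it with that of multivariate maximum likelihood. Formula \eqref{V} expresses it through the lag-zero and lag-one moments of an explicit sequence, for Gaussian and non-Gaussian noises alike. We have not carried out the comparison. A limitation of our argument is that the tangent identity is specific to MA(1) fits. The MA(2) fits of \citet{PS15} would need a different identity.

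\end{document}
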